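# Secret Bagging: A quadratic gain over subsample-and-aggregate for low-influence learners, and nearly matching lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsample-and-aggregate makes a classifier differentially private by training $n$ teachers on disjoint chunks of the data and releasing their noisy vote. Jordon, Yoon and van der Schaar proposed training $k$ times as many teachers on overlapping chunks. Their analysis allows at most four times as many queries, however large $k$ is. In this paper we determine what the extra teachers can be worth when $k\le n$. We give a polynomial-time algorithm, based on secret independent chunks, that is $(\epsilon,\delta)$-differentially private for every base learner. If no record moves the first two moments of the votes by more than $1/k$, it answers about $k^2n^2$ queries, fixed in advance, to constant accuracy. This is what $kn$ teachers trained on disjoint data would achieve. For polynomially small $\delta$, we prove that no black-box algorithm with $kn$ training runs does better. We also prove that an aggregator whose guarantee holds for each fixed choice of chunks is limited to about $kn^2$ queries. All bounds are up to factors polynomial in $1/\epsilon$ and in logarithms of the problem size and $1/\delta$.

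## 1 Introduction

Many learning algorithms are too complicated for their sensitivity to be analysed. Subsample-and-aggregate [2, 3] avoids the analysis. It splits $N=nm$ records into $n$ chunks of size $m$ and trains a teacher on each. A record then affects one vote, and about $\alpha^2n^2$ queries can be answered to accuracy $\alpha$.

Differentially Private Bagging (DPBag) [1] splits the data $k$ times. A record now affects $k$ of $kn$ votes, and a personalised accountant charges it less when its teachers disagree. The charge per query is never below a quarter of the usual one. Thus $k$ times the training cost yields at most four times the queries.

In this work we ask how many queries $kn$ training runs can support. Privacy must hold for every learner. Accuracy is required only when each record has *influence* at most $\beta$, meaning that its presence changes the first two moments of the vote vector by at most $\beta$. Some such condition is necessary (Theorem 11). For every learner, the root-mean-square influence over the records is at most $\sqrt{2/m}$, and our condition asks that the largest influence be small too.

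Table 1 summarises the answer. For $\beta\le 1/k$ and $k\le n$, the best possible gain over subsample-and-aggregate is $k^2$.

**Table 1:** Number of queries, fixed in advance, that can be answered at margin $\alpha$ when $\beta\le1/k$ and $k\le n$. Factors polynomial in $\epsilon^{-1}\log(NQ/\delta)$ are suppressed, where $Q$ is the number of queries. Theorem 8 needs $k$ and $\alpha^2n$ to exceed such a factor. The impossibility results need $\delta$ to be polynomially small.

| Method | Training runs | Queries |
|---|---|---|
| Subsample-and-aggregate | $n$ | $\alpha^2n^2$ |
| DPBag [1] | $kn$ | at most 4 times the above |
| Any aggregator private for each fixed choice of chunks (Theorem 12) | $kn$ | at most $\alpha^2n^2k$ |
| **Secret bagging (Theorem 8)** | $kn$ | $\alpha^2n^2k^2$ |
| Any black-box algorithm (Theorem 10) | $kn$ | at most $\alpha^2n^2k^2$ |

The gap between $k$ and $k^2$ comes from secrecy. Scale each teacher's vote vector to unit length. Even for a harmless record, the fluctuations of its $k$ teachers can add up to a vector of length $\sqrt k$. An adversary who knows how the teachers were generated knows this vector, and the noise must hide it. If the chunks are secret, the adversary knows only its distribution. We show that noise large enough to hide a *single* teacher then suffices.

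The difficulty is that the learner is untrusted, so its influence must be checked. We need precision $1/k$, whereas $k$ teachers ordinarily determine a mean only to $1/\sqrt k$. We resolve this by giving the teachers random weights, which masks the directions in which they are strongly correlated. In the remaining geometry they are nearly orthogonal, and their roughly $k^2$ pairwise inner products give the required precision.

## 2 Related Works

The analyses of DPBag [1], PATE [3] and model-agnostic private learning [4] fix the chunks and let the teachers containing a record change arbitrarily. Theorem 12 limits every guarantee of this kind. PATE and [4] save privacy when the teachers agree strongly. We assume only a margin $\alpha$.

Closest to our influence test is the work of Chaudhuri et al. [5], which builds on [6]. They privatise a scalar U-statistic by examining, for each record, the average over the subsets containing it. Their sensitivity analysis also treats the subsets as fixed. Linder et al. [7] and Steinke and Steinke [8] evaluate scalar black-box functions privately and prove bounds on the number of evaluations. Afzali et al. [9] treat vector-valued functions through their values on subsets obtained by deleting a number of records polynomial in the dimension. These three works aim to give each evaluation more data. We fix the chunk size and ask how the output dimension can grow with the number of evaluations. We know of no earlier guarantee that is superlinear in $k$.

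Liu et al. [10] use the secrecy of bagging's subsamples, but their $\delta$ is the probability that a record is sampled at all. Amplification by random allocation [11] assumes a known bound on each record's contribution. In our setting a record is used many times and may change each of its teachers arbitrarily.

We borrow several tools. The score built from greedy removal at a sequence of thresholds is due to Brown, Hopkins and Smith [12], and it is used within propose-test-release [13]. Noise shaped by the data appears in [14], and our test statistic is a kernel mean estimate as in [15]. Theorem 1(a) is a version of the average stability of bagging [16]. The lower bounds use fingerprinting [17, 18], which Menart and Nikolov [19] have applied to counting gradient evaluations.

## 3 Differential Privacy

A dataset is $\mathcal D=(z_1,\dots,z_N)$, where $N=nm$ is public and $n,m\ge2$. Two datasets are neighbouring if they differ in one entry. We take $\epsilon\in(0,1]$, $\delta\in(0,1/10]$ and $\alpha\in(0,1/8]$.

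**Definition 1** (Differential Privacy). Two distributions are $(\epsilon,\delta)$-*close* if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\epsilon,\delta)$-differentially private if its output distributions on neighbouring datasets are $(\epsilon,\delta)$-close.

By induction, the ends of a chain of $j$ steps, each $(\epsilon_0,\delta_0)$-close, are $(j\epsilon_0,\,je^{j\epsilon_0}\delta_0)$-close.

Fix public queries $x_1,\dots,x_Q$. A *learner* is a possibly randomised map from $m$ records to a teacher $T$ with values in $\{-1,1\}$. A *chunk* is a set $S\subset[N]$ of size $m$. Training on $S$ produces the unit vector
$$X=Q^{-1/2}\big(T(x_1),\dots,T(x_Q)\big).$$
Let $P$ be the law of $X$ for a uniformly random chunk. Let $P_u$ be its law given $u\in S$, and let $P^A$ be its law given $S\cap A=\emptyset$. The *mean vote* $\bar y_q=\mathbb E\,T(x_q)$ under $P$ is the limit of the DPBag vote as $k\to\infty$.

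**Definition 2** (Black-box algorithm). A $K$-*run algorithm* may read $\mathcal D$ and may call the learner at most $K$ times, on chunks chosen randomly and adaptively. Each call uses a fresh seed and returns the teacher's votes. The algorithm outputs $Q$ labels or $\perp$. It is *private* if it is $(\epsilon,\delta)$-differentially private for every learner.

## 4 Secret Bagging

We release a randomly weighted vote. For a law $P'$ on unit vectors, let $\mathrm{Rel}(P')$ be the law of
$$Y=\frac1H\Big(\sum_{j=1}^H(1+g_j)X_j+sZ\Big),\tag{1}$$
where $X_j\sim P'$, $g_j\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,I)$ are all independent. The algorithm will find a small set $A$ of influential records, check privately that it is small, and sample from $\mathrm{Rel}(P^A)$.

The input parameter is a positive integer $h$, which will equal $k$ up to logarithmic factors. Set
$$t=\Big\lceil\frac8\epsilon\ln\frac2\delta\Big\rceil,\qquad \xi=\frac1{20t},\qquad r=2\ln\frac{200N^3Q}{\delta},\qquad s=\frac{10^4\,tr}{\epsilon},\qquad H=hn,\qquad\lambda=\frac H{s^2}.$$
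Throughout this section we assume $n\ge s^2h$. This gives $\lambda\ge h^2$ and $1+\lambda\le2\lambda\le H$.

### 4.1 Personalised Influence

For a matrix $0\prec W\preceq I$, define
$$\phi_W(x)=\big(W^{1/2}x,\;W^{1/2}xx^\top W^{1/2}\big),\qquad\kappa_W(x,y)=\langle\phi_W(x),\phi_W(y)\rangle=x^\top Wy+(x^\top Wy)^2.$$
For a signed measure $\nu$ on unit vectors, put $\rho_W(\nu)=\|\int\phi_W\,d\nu\|$ and $M(\nu)=\int xx^\top d\nu$. Then $\rho_W$ is a seminorm. It has three further properties, in which $P'$ and $P''$ are probability laws.

- **(P1)** If $W\preceq cW'$ with $c\ge1$, then $\rho_W\le c\,\rho_{W'}$.
- **(P2)** $\rho_W(P'-P'')\le3\,\mathrm{TV}(P',P'')$.
- **(P3)** If $a=\|W^{1/2}M(P')W^{1/2}\|_{\rm op}$, then $a\le\rho_W(P')\le\sqrt{2a}$.

For (P1), write $W^{1/2}=RW'^{1/2}$ with $\|R\|_{\rm op}^2\le c$. Property (P2) follows from $\|\phi_W\|\le\sqrt2$. For (P3), the mean $\mu$ of $P'$ satisfies $\mu\mu^\top\preceq M(P')$, so $\mu^\top W\mu\le a$. The matrix $W^{1/2}M(P')W^{1/2}$ has trace at most 1, so its squared Frobenius norm lies in $[a^2,a]$.

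**Definition 3** (Influence and accuracy). The influence of record $u$ is $\rho_I(P_u-P)$. An algorithm is $(\alpha,\beta)$-*accurate* if the following holds whenever all influences are at most $\beta$. For each $q$ with $|\bar y_q|\ge\alpha$, it outputs the label $\mathrm{sign}(\bar y_q)$ with probability at least $0.9$.

**Theorem 1** (Typical influence).
(a) For every learner and dataset, $\frac1N\sum_u\rho_I(P_u-P)^2\le2/m$.
(b) Take a uniform chunk containing $u$ and replace $u$ by a uniform record outside the chunk. If this changes an expected fraction at most $\zeta$ of the votes, then $u$ has influence at most $\sqrt{20\zeta}$.

*Proof.* (a) The covariance matrix of the indicators $1\{u\in S\}$ has largest eigenvalue $\frac1n\cdot\frac{N-m}{N-1}\le\frac1n$. By Cauchy–Schwarz, every scalar random variable $f$ therefore satisfies $\sum_u\mathrm{Cov}(1\{u\in S\},f)^2\le\mathrm{Var}(f)/n$. Each covariance equals $(\mathbb E[f\mid u\in S]-\mathbb Ef)/n$. Summing over the coordinates of $\phi_I(X)$ gives $\sum_u\rho_I(P_u-P)^2\le2n$.

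(b) We have $P_u-P=(1-1/n)(P_u-P^{\{u\}})$, and the replacement couples $X\sim P_u$ with $X'\sim P^{\{u\}}$. Under this coupling, $\mathbb E\|\phi_I(X)-\phi_I(X')\|^2\le5\,\mathbb E\|X-X'\|^2\le20\zeta$. $\square$

For example, consider the nearest-neighbour rule. Suppose that each record, when sampled, is nearest to an expected fraction at most $c/m$ of the queries. The incoming record's expected share is $1/m$ by symmetry. Hence $\zeta\le(c+1)/m$, and for constant $c$ all influences are $O(1/\sqrt m)$, whatever the labels.

The algorithm monitors the following quantity.

**Definition 4** (Closed sets). For $A\subset[N]$ and a uniform chunk $S$, let
$$M_A=\mathbb E\big[XX^\top1\{S\cap A=\emptyset\}\big],\qquad W_A=(I+\lambda M_A)^{-1},\qquad F(A,u)=1+h\,\rho_{W_A}(P_u).$$
The set $A$ is $\tau$-*closed* if $F(A,u)\le\tau$ for all $u\notin A$.

Enlarging $A$ decreases $M_A$. By (P1), $F(A,u)$ is therefore nondecreasing in $A$.

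### 4.2 Results inherited from the theory of concentration

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^Q$, and let $U_\eta f(z)=\mathbb Ef(\eta z+\sqrt{1-\eta^2}Z)$.

**Theorem 2** (Hypercontractivity [20]). If $r\ge2$ and $0\le\eta\le(r-1)^{-1/2}$, then $\|U_\eta f\|_{L^r(\gamma)}\le\|f\|_{L^2(\gamma)}$.

**Theorem 3** (Matrix Chernoff bounds [21]). Let $Z_i$ be independent $Q\times Q$ matrices with $0\preceq Z_i\preceq RI$, and let $\eta\in(0,1)$.

- If $\mathbb E\sum Z_i\succeq aI$, then $\sum Z_i\succeq(1-\eta)aI$ except with probability $Qe^{-\eta^2a/(2R)}$.
- If $\mathbb E\sum Z_i=aI$, then $\sum Z_i\preceq(1+\eta)aI$ except with probability $Qe^{-\eta^2a/(3R)}$.

### 4.3 Bounding the Privacy Loss

We first show that one secret teacher, seen through Gaussian noise, is controlled by its first two moments.

**Theorem 4** (One teacher). Let $X\sim P'$, let $0\prec W\preceq I$, and suppose $rc^2\le1$. The density $L$ of $cW^{1/2}X+Z$ with respect to $\gamma$ satisfies
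$$\|L-1\|_{L^r(\gamma)}\le\sqrt r\,|c|\,\rho_W(P'),\qquad\|L\|_{L^2(\gamma)}\le e^{1/4}.$$

*Proof.* Put $e_y(z)=\exp(\langle y,z\rangle-\|y\|^2/2)$. Then $L=\mathbb E\,e_{cW^{1/2}X}$, $U_\eta e_y=e_{\eta y}$, and $\int e_ye_{y'}\,d\gamma=e^{\langle y,y'\rangle}$.

Let $\tilde X$ be an independent copy of $X$ and set $w=X^\top W\tilde X$, so that $|w|\le1$. Theorem 2 with $\eta=r^{-1/2}$ gives
$$\|L-1\|_r^2\le\big\|\mathbb E\,e_{\sqrt r\,cW^{1/2}X}-1\big\|_2^2=\mathbb Ee^{rc^2w}-1\le rc^2\,\mathbb E(w+w^2)=rc^2\rho_W(P')^2.$$
Here we used $e^x\le1+x+x^2$ for $|x|\le1$. Also $\|L\|_2^2=\mathbb Ee^{c^2w}\le e^{1/2}$. $\square$

Next, a closed set remains closed when a record is added to it, even if that record is altered.

**Theorem 5** (Stability of closed sets). Let $A$ be $\tau$-closed for $\mathcal D$, with $1\le\tau\le8$. Let $v\in[N]$, and let $\mathcal D'$ agree with $\mathcal D$ outside $v$ (possibly $\mathcal D'=\mathcal D$). Then $W_{A\cup\{v\}}\preceq e^\xi W_A$, and $A\cup\{v\}$ is $e^{2\xi}\tau$-closed for $\mathcal D'$.

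*Proof.* The first claim is trivial if $v\in A$. Otherwise, (P3) gives
$$M_A-M_{A\cup\{v\}}\preceq\frac1nM(P_v)\preceq\frac\tau{hn}W_A^{-1}.$$
Hence $W_{A\cup\{v\}}^{-1}\succeq(1-\tau/s^2)W_A^{-1}\succeq e^{-\xi}W_A^{-1}$.

The matrix $W_{A\cup\{v\}}$ is the same for both datasets. For $u\ne v$, the two versions of $P_u$ differ in total variation by at most $\mathbb P(v\in S\mid u\in S)\le1/n$. Write $F'$ for the version of $F$ on $\mathcal D'$. For $u\notin A\cup\{v\}$, (P1) and (P2) give
$$F'(A\cup\{v\},u)\le e^\xi\tau+3h/n\le e^\xi\tau+\xi\le e^{2\xi}\tau.\qquad\square$$

We can now bound the effect of withholding a record from the whole ensemble.

**Theorem 6** (Withholding one record). Let $B$ be 8-closed with $|B|\le2t$, and let $v\notin B$. Then $\mathrm{Rel}(P^B)$ and $\mathrm{Rel}(P^{B\cup\{v\}})$ are joined by a chain of $H$ steps, each $\big(1100r/(sH),\,5e^{-r/2}\big)$-close.

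*Proof.* Put $W=W_{B\cup\{v\}}$ and $P^-=P^{B\cup\{v\}}$. Let $P^+$ be the law of $X$ given that $S$ avoids $B$ and contains $v$. Then
$$P^B=(1-p)P^-+pP^+,\qquad p=\frac m{N-|B|}\le\frac2n.$$

*Moments.* We have $\mathrm{TV}(P^+,P_v)\le2t/n$. Theorem 5, (P1) and (P2) give
$$\rho_W(P^+)\le7e^\xi/h+6t/n\le8/h.$$
A chunk avoids $B\cup\{v\}$ with probability at least $1/2$, so $M(P^-)\preceq2M_{B\cup\{v\}}\preceq(2/\lambda)W^{-1}$. By (P3), $\rho_W(P^-)\le2/h$.

*Masking.* In (1), change the laws of $X_1,\dots,X_H$ from $P^B$ to $P^-$ one at a time. Consider the step that changes $X_j$, and condition on $g_j$ and on all $X_i$ with $i\ne j$. Then
$$HY=(1+g_j)X_j+\sum_{i\ne j}X_i+\mathcal N(0,\Sigma),\qquad\Sigma=s^2I+\sum_{i\ne j}X_iX_i^\top\succeq\frac1\lambda\sum_{i\ne j}(I+\lambda X_iX_i^\top).$$
Both $M(P^B)$ and $M(P^-)$ dominate $M_{B\cup\{v\}}$. The matrices $W^{1/2}(I+\lambda X_iX_i^\top)W^{1/2}$ therefore have expectation at least $I$ and norm at most $2\lambda$. Theorem 3, with $\eta=1/2$ and $a=H/2$, alone would give a sum of at least $(H/4)I$, with failure probability $Qe^{-H/(32\lambda)}$. Thus, except with probability $Qe^{-s^2/32}$,
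$$\Sigma\succeq(s^2/4)W^{-1}.$$
Also $|g_j|\le\sqrt{2r}$ except with probability $2e^{-r}$.

Suppose both bounds hold. Then $Y$ is a post-processing of $cW^{1/2}X_j+Z'$, where $Z'$ is standard Gaussian and $c=2(1+g_j)/s$. Indeed, multiply by $(s/2)W^{-1/2}$, add an independent Gaussian with mean $\sum_{i\ne j}X_i$ and covariance $\Sigma-(s^2/4)W^{-1}$, and divide by $H$. This post-processing does not depend on the law of $X_j$. Moreover $\sqrt r|c|\le5r/s\le1$.

*Comparison.* Let $L,L^-,L^+$ be the densities in Theorem 4 for $P^B,P^-,P^+$. By that theorem and Markov's inequality, outside a set $E$ with $\gamma(E)\le2e^{-r}$,
$$|L^+-1|\le\frac{40er}{sh},\qquad|L^--1|\le\frac{10er}{sh}\le\frac12.$$
Since $L-L^-=p(L^+-L^-)$, outside $E$ we have $|L/L^--1|\le200er/(sH)\le1/2$. Hence $|\ln(L/L^-)|\le1100r/(sH)$ there.

By Cauchy–Schwarz, $E$ has mass at most $e^{1/4}\gamma(E)^{1/2}\le2e^{-r/2}$ under each of $L$ and $L^-$. The exceptional probabilities total at most $Qe^{-s^2/32}+2e^{-r}+2e^{-r/2}\le5e^{-r/2}$. $\square$

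It remains to estimate $F$ from few teachers. Put $b=80h/\xi^2$, let $\ell$ be the least odd integer that is at least $8\ln(16QN(N+1)^t/\delta)$, and put $J=4b\ell n$. Train two pools of $J$ teachers each, all on independent uniform chunks.

From the first pool, form
$$\hat W_A=\Big(I+\frac\lambda J\sum_jX_jX_j^\top1\{S_j\cap A=\emptyset\}\Big)^{-1}.$$
From the second pool, take the first $2b\ell$ teachers whose chunks contain $u$, and split them into $\ell$ groups. For a group $X_1,\dots,X_b,\tilde X_1,\dots,\tilde X_b$, compute
$$U=b^{-2}\sum_{i,j}\kappa_{\hat W_A}(X_i,\tilde X_j).$$
Let $\hat F(A,u)$ be the median over the groups of $1+h\sqrt{\max(U,0)}$. If there are too few teachers containing $u$, set $\hat F(A,u)=1$.

**Theorem 7** (Estimating $F$). With probability at least $1-\delta/4$, we have $e^{-\xi}F(A,u)\le\hat F(A,u)\le e^\xi F(A,u)$ for all $u$ and all $A$ with $|A|\le t$.

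*Proof.* Fix $A$. The matrix $W_A^{1/2}\hat W_A^{-1}W_A^{1/2}$ is an average of $J$ independent positive semidefinite matrices, each with mean $I$ and norm at most $H$. Apply Theorem 3 with $\eta=\xi/4$, noting that $J=320\ell H/\xi^2$. Except with probability $2Qe^{-\ell}$, we get $e^{-\xi/2}W_A\preceq\hat W_A\preceq e^{\xi/2}W_A$. Fix $u$ and put $\rho=\rho_{\hat W_A}(P_u)$. By (P1), $1+h\rho$ is then within a factor $e^{\xi/2}$ of $F(A,u)$.

The second pool has an expected $4b\ell$ chunks containing $u$, so it has at least $2b\ell$ except with probability $e^{-\ell}$. Condition on the first pool and on which chunks contain $u$. The selected teachers are then independent draws from $P_u$, and $\mathbb EU=\rho^2$.

Write $\kappa=\kappa_{\hat W_A}(X_1,\tilde X_1)$ and $\phi=\phi_{\hat W_A}(X_1)$. Since $|w+w^2|\le2|w|$ for $|w|\le1$, we have $\mathbb E\kappa^2\le4\rho^2$. Furthermore,
$$\mathbb E\langle\phi,\mathbb E\phi\rangle^2\le\rho^2\,\|\mathbb E\phi\phi^\top\|_F=\rho^2(\mathbb E\kappa^2)^{1/2}\le2\rho^3.$$
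Only terms of $U$ that share an index are correlated, so
$$\mathrm{Var}\,U\le\frac{\mathbb E\kappa^2}{b^2}+\frac2b\,\mathbb E\langle\phi,\mathbb E\phi\rangle^2\le\frac{4\rho^2}{b^2}+\frac{4\rho^3}b.$$
By Chebyshev's inequality and the AM–GM inequality, with probability at least $3/4$,
$$\Big|\sqrt{\max(U,0)}-\rho\Big|\le\frac{|U-\rho^2|}\rho\le\frac4b+4\sqrt{\frac\rho b}\le\frac{\xi\rho}4+\frac{20}{\xi b}=\frac\xi4\Big(\rho+\frac1h\Big).$$
By Hoeffding's inequality, the median satisfies the same bound except with probability $e^{-\ell/8}$. Then $\hat F(A,u)$ is within a factor $e^{\xi/2}$ of $1+h\rho$.

A union bound gives total failure probability at most $(N+1)^t(2Q+2N)e^{-\ell/8}\le\delta/4$. $\square$

### 4.4 Semi-supervised knowledge transfer

As in [1, 3], the labelled queries can be used to train a student, at no further privacy cost.

---

**Algorithm 1** Secret bagging

**Input:** $\mathcal D$, a learner, queries $x_1,\dots,x_Q$, and parameters $\epsilon,\delta,h$.

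1. Train the two pools that define $\hat F$.
2. For $i=0,\dots,t$, set $\tau_i=4e^{4\xi i}$ and $A_i=\emptyset$. While $|A_i|\le t$ and some $u\notin A_i$ has $\hat F(A_i,u)>\tau_i$, add the first such $u$ to $A_i$.
3. Let $d=\min_i(i+|A_i|)$, and let $A$ be a set attaining the minimum.
4. If $d>t$ or $d+\mathrm{Lap}(4/\epsilon)>t/2$, output $\perp$ and stop.
5. Train $H$ new teachers on secret, independent, uniform chunks avoiding $A$, and compute $Y$ by (1).

**Output:** $\hat y=\sqrt Q\,Y$ and the labels $\mathrm{sign}(\hat y_q)$.

---

**Theorem 8.** There is an absolute constant $C$ for which the following holds. Let $\Lambda=\epsilon^{-1}\ln(NQ/\delta)$, and let $h$ be an integer with $1\le h\le n/(C\Lambda^4)$.

(a) Algorithm 1 trains at most $C\Lambda^4hn$ teachers and otherwise runs in time polynomial in $N$ and $Q$.

(b) It is $(\epsilon,\delta)$-differentially private for every learner.

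(c) Suppose that all influences are at most $1/h$, that $hn\ge C\Lambda/\alpha^2$, and that
$$Q\le\frac{\alpha^2h^2n^2}{C\Lambda^5}.$$
Then, with probability at least $1-\delta$, it outputs $\hat y$ with $|\hat y_q-\bar y_q|<\alpha$ for all $q$.

*Proof.* We have $t=O(\Lambda)$ and $s,\ell=O(\Lambda^2)$. Thus $n\ge s^2h$ when $C$ is large.

(a) The number of teachers is $2J+H=O(t^2\ell hn)$. Step 2 evaluates $\hat F$ at most $(t+1)^2N$ times.

(b) Let $\mathcal D$ and $\mathcal D'$ differ at index $v$, and use primes for the run on $\mathcal D'$. Condition on outcomes of Step 1 for which the conclusion of Theorem 7 holds in both runs. This excludes probability at most $\delta/2$. Step 2 then has two properties.

- If $|A_i|\le t$, then $A_i$ is $e^\xi\tau_i$-closed, by the stopping rule.
- The set $A_i$ is contained in every $e^{-\xi}\tau_i$-closed set $B$. Indeed, while the current set $A_i$ lies in $B$, every $u\notin B$ has $\hat F(A_i,u)\le e^\xi F(A_i,u)\le e^\xi F(B,u)\le\tau_i$, and so is not added.

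Every closedness parameter below is at most $4e^{\xi(6t+3)}\le4e^{0.45}<8$, so Theorems 5 and 6 apply.

We claim that $|d-d'|\le2$. Both scores are at most $t+1$, so $d'\le d+2$ is immediate if $d\ge t-1$. Otherwise let $d=i+|A_i|\le t-2$. By Theorem 5, $A_i\cup\{v\}$ is $e^{3\xi}\tau_i$-closed for $\mathcal D'$. Since $e^{3\xi}\tau_i=e^{-\xi}\tau_{i+1}$, the second property gives $A'_{i+1}\subset A_i\cup\{v\}$. Hence $d'\le d+2$, and the claim follows by symmetry.

Suppose first that one score exceeds $t$. Then both are at least $t-1$. Each run passes Step 4 with probability at most $\frac12e^{-(\epsilon/4)(t/2-1)}\le\delta/3$, so the outputs are $(0,\delta/3)$-close.

Suppose instead that $d,d'\le t$. The decisions in Step 4 are $(\epsilon/2,0)$-close. Put $A^*=A\cup A'\cup\{v\}$, and enlarge $A$ to $A^*$ one record at a time, in at most $t+1$ additions. The set $A$ is $4e^{\xi(4t+1)}$-closed, so by Theorem 5 all the intermediate sets are 8-closed. Each has size at most $2t$ before an addition, and Theorem 6 applies to that addition. Do the same for $A'$ in $\mathcal D'$.

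Because $v\in A^*$, the law $P^{A^*}$ is the same for both datasets. The two releases are therefore joined by at most $4tH$ steps. They are close with parameters
$$\frac{4400\,tr}s\le\frac\epsilon2\qquad\text{and}\qquad20e^{1/2}\,tH\,e^{-r/2}\le\frac\delta4,$$
where we used $tH\le N^3$. Together with Step 4, the outputs are $(\epsilon,\delta/4)$-close.

Removing the conditioning adds at most $\delta/2$, which proves (b).

(c) By (P1) and (P3),
$$F(\emptyset,u)\le1+h\big(\rho_{W_\emptyset}(P)+\rho_I(P_u-P)\big)\le1+h\sqrt{2/\lambda}+1\le2+\sqrt2<4e^{-\xi}.$$
So $d=0$ and $A=\emptyset$, except with probability $\delta/4$. Step 4 then fails with probability at most $\delta/4$.

Given that Step 5 is reached with $A=\emptyset$, the error $\hat y_q-\bar y_q$ is an average of $H$ centred independent votes plus an independent Gaussian of variance $1/H+s^2Q/H^2$. It is sub-Gaussian with variance proxy $2/H+s^2Q/H^2$. For large $C$ this is at most $\alpha^2/(2\ln(4Q/\delta))$. A union bound over $q$ adds failure probability $\delta/2$. $\square$

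**Remarks.** (i) The influence bound is needed only for accuracy. If it is false, the algorithm may withhold records or output $\perp$, but it remains private.
(ii) The teachers need not agree, and their errors on different queries may be correlated in any way.
(iii) Every term in the privacy analysis is a property of the *law* of a teacher. The realised teachers of Step 5 are never compared with a threshold. This is what allows their chunks to act as a source of privacy.

## 5 Lower Bounds

In this section we show that the exponent 2 is optimal, that the influence condition is needed, and that secrecy is needed. All three proofs use the following standard form of fingerprinting [17, 18].

Let $\Pi_\theta$ be the product distribution on $\{-1,1\}^Q$ with mean $\theta$, and put $\psi(w)_q=(w_q-\theta_q)/(1-\theta_q^2)$. We write $\hat Y$ for the vector of output labels, treating $\perp$ as the zero vector.

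**Theorem 9** (Fingerprinting). Let $0<a\le1/2$, let $\theta$ be uniform on $[-a,a]^Q$, and let $w_1,\dots,w_K$ be independent draws from $\Pi_\theta$. Let $\hat Y\in[-1,1]^Q$ be a randomised function of the draws. Suppose that $\mathbb E[\hat Y_q\mid\theta]\ge1/2$ whenever $\theta_q=a$, and $\mathbb E[\hat Y_q\mid\theta]\le-1/2$ whenever $\theta_q=-a$. Then
$$\sum_{j=1}^K\mathbb E\langle\hat Y,\psi(w_j)\rangle\ge\frac Q{2a}.\tag{2}$$
Moreover, for fixed $\theta$, fixed $y\in[-1,1]^Q$ and $x>0$, we have $|\langle y,\psi(w)\rangle|\le2Q$ and
$$\mathbb P\Big(\sum_{i=1}^j\langle y,\psi(w_i)\rangle>x\sqrt j\Big)\le e^{-x^2/(4Q)}.\tag{3}$$

*Proof.* Differentiating the likelihood gives $\partial_{\theta_q}\mathbb E[\hat Y_q\mid\theta]=\mathbb E[\hat Y_q\sum_j\psi(w_j)_q\mid\theta]$. Its average over $\theta_q\in[-a,a]$ is at least $1/(2a)$. Summing over $q$ gives (2). The coordinates of $\psi(w)$ are independent, centred, bounded by 2, and have range at most $8/3$. Hoeffding's inequality gives (3). $\square$

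The *noise learner* with parameter $\theta$ ignores its input and draws its votes from $\Pi_\theta$. It has influence zero and mean vote $\theta$. When run with this learner, an $(\alpha,0)$-accurate algorithm satisfies the hypothesis of Theorem 9 with $a=\alpha$.

Below, records lie in $[N]\times\{0,1\}$. The dataset $\mathcal D$ has $z_u=(u,0)$ for all $u$, and its neighbour $\mathcal D^u$ has $z_u=(u,1)$ instead.

**Theorem 10** (Training runs). If $\delta\le1/(4NK)$, every private, $(\alpha,0)$-accurate $K$-run algorithm satisfies
$$Q\le64\,\alpha^2K^2\ln(4e^\epsilon NK^3).$$

*Proof.* We may assume that exactly $K$ calls are made. Draw $\theta$ uniformly from $[-\alpha,\alpha]^Q$. Draw a table of independent vectors $w_{u,c,\sigma}\sim\Pi_\theta$, indexed by $u\in[N]$, $c\in\{0,1\}$ and $\sigma\in[K^2]$. The table defines a learner: it reads its first record $(u,c)$, picks a uniform seed $\sigma$, and votes $w_{u,c,\sigma}$.

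Run the algorithm on $\mathcal D$. With probability at least $1/2$, the $K$ seeds are distinct. Conditionally on this, each call returns a previously unread entry, however the chunks were chosen. So $\theta$, the returned vectors $V_1,\dots,V_K$ and $\hat Y$ have the same joint law as with the noise learner. Inequality (2) therefore holds for the $V_j$, conditionally on distinct seeds.

Put $x^2=4Q\ln(4e^\epsilon NK^3)$. On $\mathcal D^u$ the entries $w_{u,0,\sigma}$ are never read, so they are independent of the output given $\theta$. Apply (3) on $\mathcal D^u$, then privacy for each fixed table, then a union bound over $u$. On $\mathcal D$ this gives
$$\mathbb P\Big(\max_{u,\sigma}\langle\hat Y,\psi(w_{u,0,\sigma})\rangle>x\Big)\le N\big(e^\epsilon K^2e^{-x^2/(4Q)}+\delta\big)\le\frac1{2K}.$$
Conditioning on distinct seeds at most doubles this probability. Each $V_j$ is one of these entries, so
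$$\frac Q{2\alpha}\le K\Big(x+\frac{2Q}K\Big).$$
Since $2Q\le Q/(4\alpha)$, we obtain $Q\le4\alpha Kx$, which is the claim. $\square$

**Theorem 11** (Influence). Let $6/m\le\beta\le1$, $n\ge\alpha^{-2}$ and $\delta\le1/(8N)$, and put $R=\lceil6n/\beta\rceil$. Every private, $(\alpha,\beta)$-accurate algorithm, with any number of runs, satisfies
$$Q\le1024\,\alpha^2R^2\ln(8e^\epsilon R).$$

*Proof.* Note that $R\le N$. Call the records with $u\le R$ *special*. Draw $\theta$ uniformly from $[-4\alpha,4\alpha]^Q$, and draw independent $w_{u,c}\sim\Pi_\theta$ for $u\le R$ and $c\in\{0,1\}$. The learner picks a uniform special record $(u,c)$ from its input and votes $w_{u,c}$. If there is none, it votes uniformly at random.

We first bound the influences on $\mathcal D$. A chunk has no special record with probability $\pi\le e^{-R/n}\le n/R$. Given that it contains a particular non-special record, this probability is at most $e^{-R/(2n)}\le n/R$. Given that it contains a special record $u$, that record is picked with probability at most $n/R$, and the other special records are equally likely.

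Thus $P$ and every $P_u$ are within total variation $n/R$ of the law of $w_{u',0}/\sqrt Q$ for uniform $u'\le R$. By (P2), all influences are at most $6n/R\le\beta$, for every table.

The mean vote is $(1-\pi)R^{-1}\sum_uw_{u,0}$, and $\pi\le1/6$. If $\theta_q=4\alpha$, Hoeffding's inequality gives $\bar y_q\ge\alpha$ except with probability $e^{-2R\alpha^2}\le e^{-12}$. The case $\theta_q=-4\alpha$ is symmetric. So Theorem 9 applies to $w_{1,0},\dots,w_{R,0}$ with $a=4\alpha$.

Put $x^2=4Q\ln(8e^\epsilon R)$. Comparing $\mathcal D$ with $\mathcal D^u$ as before gives $\mathbb P(\langle\hat Y,\psi(w_{u,0})\rangle>x)\le1/(4R)$. By (2),
$$\frac Q{8\alpha}\le Rx+\frac Q2.$$
Hence $Q\le16\alpha Rx$, which is the claim. $\square$

A *fixed-chunk aggregator* selects $K$ chunks in advance, possibly at random, and computes its output from the chunks and the votes. It must satisfy the following for *each* selection. If two tables of votes differ only in teachers whose chunks contain one given record, the output distributions are $(\epsilon,\delta)$-close. This is the form of guarantee sought in [1, 3, 4].

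**Theorem 12** (Fixed chunks). If $\delta\le1/(2K)$, every $(\alpha,0)$-accurate fixed-chunk aggregator satisfies
$$Q\le64\,\alpha^2nK\ln(2e^\epsilon K).$$

*Proof.* Use the noise learner with $\theta$ uniform on $[-\alpha,\alpha]^Q$, and let $V_j$ be the votes of teacher $j$. Let $k_u$ be the number of chunks containing $u$, and put
$$G_u=\sum_{j:\,u\in S_j}\langle\hat Y,\psi(V_j)\rangle.$$
Each teacher appears in $m$ of these sums, so (2) gives $\sum_u\mathbb EG_u\ge mQ/(2\alpha)$.

Put $x^2=4Q\ln(2e^\epsilon K)$ and fix the chunks. Resampling the votes of the teachers containing $u$ makes the output independent of their original votes, given $\theta$. By (3) and the privacy requirement, $\mathbb P(G_u>x\sqrt{k_u})\le1/K$. Therefore $\mathbb EG_u\le x\sqrt{k_u}+2Qk_u/K$.

We have $\sum_uk_u=Km$, and so $\sum_u\sqrt{k_u}\le\sqrt{NKm}=m\sqrt{nK}$. Combining the bounds and dividing by $m$ gives
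$$\frac Q{2\alpha}\le x\sqrt{nK}+2Q.$$
Hence $Q\le4\alpha x\sqrt{nK}$, which is the claim. $\square$

Theorems 8, 10 and 11 together give the optimal number of queries.

**Theorem 13** (The value of $k$-fold training). There is an absolute constant $C'$ for which the following holds. Let $\Lambda=\epsilon^{-1}\ln(NQ/\delta)$ and $G=\min\{k,1/\beta\}$. Suppose that
$$\delta\le\frac1{4N^3},\qquad\frac6m\le\beta\le1,\qquad k\ge C'\Lambda^4,\qquad n\ge\frac{C'\Lambda^4}{\alpha^2},\qquad G\le n.$$
A private, $(\alpha,\beta)$-accurate $kn$-run algorithm exists if $Q\le\alpha^2n^2G^2/(C'\Lambda^{13})$. No such algorithm exists if $Q>C'\Lambda\,\alpha^2n^2G^2$.

*Proof.* For existence, apply Theorem 8 with
$$h=\Big\lfloor\min\Big\{\frac k{C\Lambda^4},\ \frac1\beta,\ \frac n{C\Lambda^4}\Big\}\Big\rfloor\ge\max\Big\{1,\ \frac G{2C\Lambda^4}\Big\}.$$
For impossibility, apply Theorem 10 with $K=kn\le N^2$ if $G=k$, and Theorem 11 otherwise. $\square$

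## 6 Discussion

In this work, we showed that when $k\le n$ and all influences are at most $1/k$, overlapping teachers can be as useful for privacy as the same number of disjoint teachers, up to powers of $\Lambda$. The gain over subsample-and-aggregate is then $k^2$, and this cannot be improved. A guarantee that holds for each fixed choice of chunks gains at most $k$. Further refinement of a personalised accountant for fixed partitions therefore cannot reach the optimum.

The result concerns rates. The constants and powers of $\Lambda$ are large, and we do not claim an improvement at the experimental sizes used in [1].

Three questions remain open: (i) the optimal gain when both $k$ and $1/\beta$ exceed $n$, where our algorithm gains about $n^2$ and our lower bounds allow more; (ii) whether a single ensemble can give the quadratic gain for adaptively chosen queries; and (iii) whether the independent chunks can be replaced by $k$ secret partitions, whose teachers are dependent.
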